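# Oracle complexity of nonsmooth convex symmetric cone programming

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the number of subgradients needed to minimize a bounded convex function, with error at most $\varepsilon$ times its variation, over a bounded and strictly feasible set in $\mathbb R^n$ defined by a symmetric cone constraint of rank $r$. No Lipschitz condition is imposed. First, we show that $O\big(n\ln(1+\min\{r,n\}/(n\varepsilon^2))\big)$ oracle calls at interior points suffice. The same holds on any convex body with a self-concordant barrier of parameter $r$. For $\varepsilon\le1/32$, this bound is optimal up to an absolute constant, even for randomized methods, on explicit polyhedral, second-order cone and semidefinite feasible sets. Second, for each centrally symmetric feasible set and each $\varepsilon\le1/(64\ln 16r)$, we determine the complexity of that particular set within a factor $O(\ln^2 16r)$. It is given by the value of a log-determinant game, whose solution also provides a nearly optimal metric. The results concern oracle calls, not arithmetic cost.

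**KEYWORDS** Euclidean Jordan algebra; symmetric cone programming; oracle complexity; variable metric; bundle methods

## 1. Introduction

Let $\mathcal K$ be the cone of squares of a Euclidean Jordan algebra $\mathbb V$ of rank $r$. We are concerned with the problem

$$\text{(SCP)}\qquad f_*=\min\{f(x):x\in\mathcal F\},\qquad \mathcal F=\{x\in\mathbb R^n: w(x)=\mathbb Ax+b\in\mathcal K\},$$

where the linear map $\mathbb A$ and the element $b$ are known, while the convex function $f$ is available only through an oracle for values and subgradients. An *$\varepsilon$-solution* is a point $x\in\mathcal F$ with

$$f(x)-f_*\le\varepsilon\,\big(\sup\nolimits_{\mathcal F}f-f_*\big).$$

Alvarez and López [1] proposed a bundle algorithm for (SCP) which evaluates $f$ only at interior points and uses the variable metric $\mathbb A^\top\mathcal Q_{w(x)}^{-1}\mathbb A$, where $\mathcal Q$ is the quadratic representation. They gave no bound on the number of oracle calls. Their work raises two questions: how many subgradients does (SCP) require, and which metric attains that number?

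The classical theory is due to Nemirovski and Yudin [2,3]. The centre of gravity method [4,5] needs $O(n\ln(1/\varepsilon))$ calls on any convex body. This is optimal on the cube, and on every body once $\varepsilon$ is polynomially small in $n$. On a Euclidean ball of large dimension the complexity is $\Theta(\varepsilon^{-2})$. Randomized lower bounds appear in [6], and lower bounds through the fat-shattering dimension in [7]. Recent work reduces the cost of each iteration [8,9], covers low and high dimension with one method [9,10], adapts to a low-dimensional span of subgradients [11], and treats Lipschitz objectives in nondual norms [12].

The closest earlier result for (SCP) is Nesterov's barrier subgradient method [13]; see also [14]. Given a $\nu$-self-concordant barrier, it needs $\nu/\varepsilon^2$ calls up to logarithmic factors. To our knowledge, neither the exact worst-case order for (SCP) nor the complexity of a general centrally symmetric feasible set was known.

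We first show that, for $\varepsilon\le1/32$, the worst-case complexity over convex bodies with a $\nu$-self-concordant barrier is

$$R(n,\nu,\varepsilon):=n\ln\Big(1+\frac{\min\{\nu,n\}}{n\varepsilon^2}\Big),$$

up to absolute constants (Theorems 4.3 and 5.4). For (SCP) one takes $\nu=r$. The upper bound removes the logarithmic losses of the earlier ones. The lower bound is attained for the orthant, for products of second-order cones and for the semidefinite cone. For instance, the complexity on the set of $r\times r$ correlation matrices is $\Theta\big(r^2\ln(1+1/(r\varepsilon^2))\big)$.

A particular feasible set can be polynomially easier than the worst case. Our second result, Theorem 6.1, applies to every centrally symmetric feasible set when $\varepsilon\le 1/(64\ln16r)$. This covers symmetric polytopes, intersections of concentric ellipsoids and linear sections of operator norm balls. We define a saddle value $D$ from the constraint data and prove that the complexity lies between $cD/\ln^2(16r)$ and $27D+1$. The gap depends on neither $n$ nor $\varepsilon$. Up to logarithmic factors, the complexity is also the largest dimension of a cube of relative size $16\varepsilon$ in a projection of $\mathcal F$. On these sets, this is a converse to the lower bound of [7].

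Several tools are adapted from elsewhere:

- Determinant bounds of the kind in Proposition 4.1 are familiar in online learning [15].
- Lemma 4.2 is related to the volume estimates for 2-convex bodies in [16].
- Proposition 5.1 combines the nested functions of [2] with the string-guessing argument of [6].
- Lemma 5.3 is in the spirit of Elton's theorem [17].
- The saddle point in Section 6 is modelled on optimal design [18] and on Lewis's change of density [19]. The tail bound there follows [20].

Section 2 collects the facts we use and fixes the oracle model. Sections 3 and 4 present two algorithms and the upper bound. Section 5 contains the lower bounds, Section 6 treats centrally symmetric sets, and Section 7 lists what remains open.

**Notation**

The letters $c$ and $C$ denote positive absolute constants. For a positive definite matrix $B$, we write $\|x\|_B^2=\langle Bx,x\rangle$. A convex body is a compact convex set with nonempty interior, and $\mathcal F^0$ is the interior of $\mathcal F$. Throughout, $0<\varepsilon<1$.

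## 2. Preliminaries

### 2.1. Euclidean Jordan algebras and barriers

We follow [21]. The unit of $\mathbb V$ is $e$, and $\langle a,a'\rangle=\operatorname{tr}(a\circ a')$. Every $a\in\mathbb V$ has a spectral decomposition $a=\sum_{i=1}^r\lambda_i(a)e_i$, through which $\exp a$ and $\cosh a$ are defined. We put $\|a\|_\infty=\max_i|\lambda_i(a)|$, so that $\|a\|_\infty\le\|a\|\le\sqrt r\|a\|_\infty$. We write $a\preceq a'$ if $a'-a\in\mathcal K$. The cone $\mathcal K$ is self-dual, and

$$\lambda_{\max}(a)=\max_{\omega\in\mathcal W}\langle\omega,a\rangle,\qquad \mathcal W:=\{\omega\in\mathcal K:\operatorname{tr}\omega=1\}.\tag{1}$$

The Golden–Thompson inequality holds in $\mathbb V$ [22]:

$$\operatorname{tr}\exp(a+a')\le\langle\exp a,\exp a'\rangle.\tag{2}$$

Let $F$ be a $\nu$-self-concordant barrier for a convex body $\mathcal F$, with $\nu\ge1$. Set $\|h\|_x=\|h\|_{F''(x)}$, and let $\|\cdot\|_x^*$ be the dual norm. The following facts can be found in [23, Ch. 5].

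**Proposition 2.1:** *The barrier $F$ has a unique minimizer. Moreover, for $x\in\mathcal F^0$:*

(a) *If $\|y-x\|_x\le1$, then $y\in\mathcal F$.*

(b) *If $y\in\mathcal F$ and $0\le t<1$, then $\langle F'(x),y-x\rangle\le\nu$ and $F(x+t(y-x))\le F(x)-\nu\ln(1-t)$.*

(c) *Let $\Phi$ be the sum of $F$ and a linear function, and suppose that $\lambda=\|\Phi'(x)\|_x^*<1$. Then $x^+=x-F''(x)^{-1}\Phi'(x)$ lies in $\mathcal F^0$, and*

$$\|\Phi'(x^+)\|_{x^+}^*\le\Big(\frac{\lambda}{1-\lambda}\Big)^2,\qquad \Phi(x)-\inf\Phi\le-\lambda-\ln(1-\lambda).$$

For (SCP), the function $F(x)=-\ln\det w(x)$ is such a barrier with $\nu=r$. Its Hessian $\mathbb A^\top\mathcal Q_{w(x)}^{-1}\mathbb A$ is the metric of [1].

### 2.2. Probabilistic and combinatorial facts

**Proposition 2.2:** *The following statements hold.*

(a) *[24] Convolutions of log-concave densities are log-concave. Under a log-concave density, a half-space whose boundary contains the barycentre has probability between $\exp(-1)$ and $1-\exp(-1)<\exp(-0.45)$.*

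(b) *[25] For a centred Gaussian vector $(\xi_1,\dots,\xi_T)$, one has $\mathbb P(|\xi_k|\le t\ \forall k)\ge\prod_k\mathbb P(|\xi_k|\le t)$.*

(c) *[26, Ch. 8] If a subset of $\{-1,1\}^m$ has more than $\sum_{j\le s}\binom mj$ elements, then it realizes all sign patterns on some set of more than $s$ coordinates.*

(d) *More than half of the $q\times q$ matrices with entries $\pm1$ have operator norm at most $6\sqrt q$.*

For (d), recall that a standard Gaussian $q\times q$ matrix has expected norm at most $2\sqrt q$ [26, Ch. 7]. By Jensen's inequality, its matrix of signs has expected norm at most $\sqrt{2\pi q}<3\sqrt q$. Markov's inequality then gives (d).

### 2.3. The oracle model

We assume the following throughout.

(A1) $\mathcal F$ is a convex body. When it is the feasible set of (SCP), $w(x)\in\operatorname{int}\mathcal K$ for some $x$.

(A2) $f$ is closed, proper and convex, and it is finite and bounded on $\mathcal F$.

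An oracle assigns to each $x\in\mathcal F^0$ the value $f(x)$ and one subgradient. Let $N_{\rm det}(\mathcal F,\varepsilon)$ be the least $T$ such that a deterministic method returns an $\varepsilon$-solution after at most $T$ calls, for every $f$ and every oracle. Define $N_{\rm ran}(\mathcal F,\varepsilon)\le N_{\rm det}(\mathcal F,\varepsilon)$ in the same way for randomized methods with success probability at least $2/3$.

Our algorithms generate trial points $x\in\mathbb R^n$ and attach a *cut* $g\ne0$ to each of them.

- If $x\in\mathcal F^0$, then $g$ is the subgradient given by the oracle. Should it vanish, $x$ is optimal and we stop.
- If $x\notin\mathcal F^0$, then the oracle is not called, and $g$ is any nonzero vector with $\langle g,y-x\rangle\le0$ for all $y\in\mathcal F$. For (SCP) one can take $g=-\mathbb A^\top e_i$, where $e_i$ is an idempotent belonging to the least eigenvalue of $w(x)$.

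Cuts may be multiplied by positive numbers. The output is the interior trial point with the least value. A run *fails* if no interior trial point is an $\varepsilon$-solution.

**Lemma 2.3:** *Let $u$ minimize $f$ on $\mathcal F$. In a run that fails, each trial point $x$ and its cut $g$ satisfy*

$$\langle g,(1-\varepsilon)u+\varepsilon y-x\rangle\le0\qquad\forall y\in\mathcal F.\tag{3}$$

**Proof:** The point $y'=(1-\varepsilon)u+\varepsilon y$ is feasible, which settles the case $x\notin\mathcal F^0$. If $x\in\mathcal F^0$, then $f(y')\le f_*+\varepsilon(\sup_{\mathcal F}f-f_*)<f(x)$, and the subgradient inequality applies. □

## 3. Interior algorithm with variable metric

The first algorithm is a variant of the method in [13]. It keeps one aggregate cut and solves one linear system per iteration. The metric is evaluated halfway between the trial point and the minimizer of $F$. This keeps the comparison point of the analysis away from the boundary, and so removes the logarithmic factor.

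**Algorithm 1:** Choose an integer $T$ and set $\alpha=\varepsilon/16$.

*Step 0:* Let $y^0$ be the minimizer of $F$. Set $p^0=0$ and $k=0$.

*Step 1:* Take a cut $g^k$ at $x^k=2y^k-y^0$, scaled so that $\|g^k\|_{y^k}^*=1$.

*Step 2:* Set $p^{k+1}=p^k+\alpha g^k$ and $y^{k+1}=y^k-F''(y^k)^{-1}\big(F'(y^k)+p^{k+1}\big)$.

*Step 3:* Increase $k$ by one. If $k<T$, return to Step 1.

**Theorem 3.1:** *Algorithm 1 is well defined, and it returns an $\varepsilon$-solution if $T\ge45\nu/\varepsilon^2$.*

**Proof:** Translate so that $y^0=0$, and put $\Phi_k=F+\langle p^k,\cdot\rangle$. We claim that $y^k\in\mathcal F^0$ and $\|\Phi_k'(y^k)\|_{y^k}^*\le\alpha$. This holds for $k=0$. If it holds for $k$, then

$$\|\Phi_{k+1}'(y^k)\|_{y^k}^*\le2\alpha.\tag{4}$$

Since $(2\alpha/(1-2\alpha))^2\le\alpha$, Proposition 2.1(c) gives the claim for $k+1$.

Suppose that the run fails, and let $v=\frac{1-\varepsilon}{2-\varepsilon}u$. By Proposition 2.1(a), we may use $y=y^k+F''(y^k)^{-1}g^k$ in (3). As $x^k=2y^k$, this gives

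$$\langle g^k,y^k-v\rangle\ge\frac{\varepsilon}{2-\varepsilon}\ge\frac\varepsilon2.$$

Set $\Delta_k=\Phi_k(v)-\Phi_k(y^k)$. Convexity and (4) yield $\Phi_{k+1}(y^{k+1})\ge\Phi_{k+1}(y^k)-4\alpha^2$. Hence

$$\Delta_{k+1}\le\Delta_k-\alpha\langle g^k,y^k-v\rangle+4\alpha^2\le\Delta_k-\varepsilon^2/64.$$

Proposition 2.1(b) gives $\Delta_0\le\nu\ln2$, and Proposition 2.1(c) gives $\Delta_T\ge-\alpha^2$. Therefore $T\le64\nu\ln2/\varepsilon^2+1/4<45\nu/\varepsilon^2$. □

## 4. Interior bundle algorithm with Gaussian weights

### 4.1. The algorithm

The second algorithm keeps the whole bundle of cuts. It is a centre of gravity method in which the metric enters through a measure.

**Algorithm 2:** Choose an integer $T$ and a probability measure $\mu$ with a log-concave density.

*Step 0:* Set $P_0=\mathbb R^n$ and $k=0$.

*Step 1:* Let $x^k$ be the barycentre of $\mu$ restricted to $P_k$, and take a cut $g^k$ at $x^k$.

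*Step 2:* Set $P_{k+1}=\{y\in P_k:\langle g^k,y-x^k\rangle\le0\}$.

*Step 3:* Increase $k$ by one. If $k<T$, return to Step 1.

By Proposition 2.2(a),

$$0<\mu(P_T)\le\exp(-0.45\,T).\tag{5}$$

For $z\in\mathcal F^0$, a positive definite $B$ and a positive semidefinite $\Gamma$, define

$$\mathcal G_z=\{g:\langle g,y-z\rangle\le1\ \ \forall y\in\mathcal F\},\qquad\mathcal M_z=\operatorname{conv}\{gg^\top:g\in\mathcal G_z\},$$

$$\psi(B,\Gamma)=\ln\det(I+\varepsilon^{-2}B^{-1}\Gamma).$$

The sets $\mathcal G_z$ and $\mathcal M_z$ are compact.

**Proposition 4.1:** *Let $Y$ be a random vector which is either constant or uniform on a convex body. Suppose that $\mathbb P(\|Y-v\|_B\le1)\ge q>0$ for every $v\in\mathcal F$. Let $\mu$ be the law of $Y+\xi$, where $\xi$ is an independent centred Gaussian vector with covariance $2(TB)^{-1}$. Then Algorithm 2 returns an $\varepsilon$-solution provided that, for some $z\in\mathcal F^0$,*

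$$T>7\ln(1/q)+27\max_{\Gamma\in\mathcal M_z}\psi(B,\Gamma).$$

**Proof:** Suppose that the run fails. Scale the cuts so that $\max_{y\in\mathcal F}\langle g^k,y-z\rangle=1$, and set

$$v=(1-\varepsilon)u+\varepsilon z,\qquad\Gamma=\frac1T\sum_{k<T}g^k(g^k)^\top\in\mathcal M_z.$$

By (3), $\langle g^k,v-x^k\rangle\le-\varepsilon$. Thus $P_T\supset v+S$, where $S=\{h:|\langle g^k,h\rangle|\le\varepsilon\ \forall k<T\}$.

Put $M=TB/2$. Since $S=-S$, every $a$ with $\|a\|_B\le1$ satisfies

$$\mathbb P(\xi\in a+S)=\exp(-\|a\|_M^2/2)\,\mathbb E\big[\mathbf 1_S(\xi)\cosh\langle Ma,\xi\rangle\big]\ge\exp(-T/4)\,\mathbb P(\xi\in S).$$

Let $\xi'$ be a centred Gaussian vector with inverse covariance $M+4T\varepsilon^{-2}\Gamma$. Comparing densities and using $1+8t\le(1+t)^8$ for $t\ge0$, we get

$$\mathbb P(\xi\in S)\ge\det(I+8\varepsilon^{-2}B^{-1}\Gamma)^{-1/2}\,\mathbb P(\xi'\in S)\ge\exp(-4\psi(B,\Gamma))\,\mathbb P(\xi'\in S).$$

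The inverse covariance of $\xi'$ dominates $4\varepsilon^{-2}g^k(g^k)^\top$, so $\langle g^k,\xi'\rangle$ has variance at most $\varepsilon^2/4$. Proposition 2.2(b) gives $\mathbb P(\xi'\in S)\ge0.954^T\ge\exp(-T/20)$. Taking $a=v-Y$, we conclude that

$$\mu(P_T)\ge q\exp\big(-0.3\,T-4\psi(B,\Gamma)\big).$$

With (5), this yields $0.15\,T\le\ln(1/q)+4\psi(B,\Gamma)$, contrary to the choice of $T$. □

### 4.2. The upper bound

An ellipsoid $\{x:\|x-z\|_z\le t\}$ may need a radius $t$ of order $\nu$ to contain $\mathcal F$. For a suitable $z$, however, a radius of order $\sqrt\nu$ captures enough of the volume.

**Lemma 4.2:** *There is $z\in\mathcal F^0$ such that $E_z=\{x\in\mathcal F:\|x-z\|_z^2\le8\nu\}$ satisfies $\operatorname{vol}E_z\ge\frac12\,4^{-n}\operatorname{vol}\mathcal F$.*

**Proof:** Place the barycentre of $\mathcal F$ at the origin. Let $X,X'$ be independent and uniform on $\mathcal F'=\frac12\mathcal F$, and put $Z_t=X+t(X'-X)$. Since $2X\in\mathcal F$, Proposition 2.1(b) gives $\langle F'(X),X\rangle\le\nu$. Also $\mathbb E\langle F'(X),X'\rangle=0$. Hence

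$$\int_0^1\mathbb E\|X-X'\|_{Z_t}^2\,dt=\mathbb E\langle F'(X)-F'(X'),X-X'\rangle\le2\nu.$$

Choose $t\in[\frac12,1]$ with $\mathbb E\|X-X'\|_{Z_t}^2\le4\nu$. By Markov's inequality, $\mathbb P(X\in E_{Z_t})\ge\frac12$. The pair $(X,Z_t)$ takes values in $\mathcal F'\times\mathcal F'$ and has density at most $2^n(\operatorname{vol}\mathcal F')^{-2}$. Therefore

$$\frac12\le\frac{2^n}{(\operatorname{vol}\mathcal F')^2}\int_{\mathcal F'}\operatorname{vol}E_z\,dz.$$

So some $z\in\mathcal F'$ has $\operatorname{vol}E_z\ge2^{-n-1}\operatorname{vol}\mathcal F'=\frac12\,4^{-n}\operatorname{vol}\mathcal F$. □

**Theorem 4.3:** *If the convex body $\mathcal F\subset\mathbb R^n$ has a $\nu$-self-concordant barrier, then*

$$N_{\rm det}(\mathcal F,\varepsilon)\le C\,R(n,\nu,\varepsilon).$$

*In particular, this holds with $\nu=r$ for every feasible set of (SCP) satisfying (A1).*

**Proof:** Note that $R(n,\nu,\varepsilon)\ge\ln2$, so rounding $T$ up to an integer is harmless. We distinguish three cases.

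(i) Let $\nu\le n\varepsilon^2$. Then $R(n,\nu,\varepsilon)\ge\nu\ln2/\varepsilon^2$, and Theorem 3.1 applies.

(ii) Let $\nu\ge n$. Run Algorithm 2 with $\mu$ uniform on $\mathcal F$, which is the classical method. If the run fails, then (3) gives $\mu(P_T)\ge\varepsilon^n$. By (5), $T\le n\ln(1/\varepsilon)/0.45$.

(iii) Let $n\varepsilon^2<\nu<n$. Take $z$ from Lemma 4.2, $B=F''(z)/(8\nu)$, and $Y$ uniform on $2\mathcal F-z$. For $v\in\mathcal F$, the set $v+E_z-z$ lies in $2\mathcal F-z$, and its points are within $B$-distance $1$ of $v$. Thus Proposition 4.1 applies with $q=\frac12\,8^{-n}$.

By Proposition 2.1(a), $\|g\|_z^*\le1$ for $g\in\mathcal G_z$. Hence $\operatorname{tr}(B^{-1}\Gamma)\le8\nu$ on $\mathcal M_z$, and the concavity of the logarithm gives

$$\psi(B,\Gamma)\le n\ln\Big(1+\frac{8\nu}{n\varepsilon^2}\Big)\le8R(n,\nu,\varepsilon).$$

Finally, $\ln(1/q)\le4n\ln2\le4R(n,\nu,\varepsilon)$. □

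## 5. Lower bounds

### 5.1. Cubes in projections

We say that $\mathcal F$ has a *$(k,\tau)$-cube* if some affine map $G:\mathbb R^n\to\mathbb R^k$ satisfies

$$[-\tau,\tau]^k\subset G(\mathcal F)\subset[-1,1]^k.$$

**Proposition 5.1:** *If $\mathcal F$ has a $(k,\tau)$-cube and $L\ge1$ is an integer with $16^L\varepsilon\le\tau$, then $N_{\rm ran}(\mathcal F,\varepsilon)\ge kL/2$.*

**Proof:** Let $\sigma\in\{-1,1\}^{k\times L}$ be uniformly random. For $i\le k$ and $j\le L$, put

$$\beta_j=4^{1-j},\qquad t_{ij}=\sum_{l\le j}\sigma_{il}\beta_l,\qquad t_{i0}=0,\qquad v_j=\sum_{l=j}^{L-1}\beta_l\beta_{l+1}\le\tfrac4{15}\beta_j^2.$$

Define on $\mathbb R^k$ the *pieces* and the *envelopes*

$$a_{ij}(y)=v_j-\beta_j\sigma_{ij}(y_i-t_{i,j-1}),\qquad U_{ij}(y)=v_j+\beta_j|y_i-t_{i,j-1}|\ge0.$$

Clearly $a_{ij}\le U_{ij}$, and the triangle inequality gives $U_{i,j+1}\le U_{ij}$. Let

$$\varphi=\max_{i,j}a_{ij},\qquad f(x)=\varphi\Big(\frac{4}{3\tau}Gx\Big).$$

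The oracle uses the maximal piece whose index $(j,i)$ is lexicographically first.

The point $t=(t_{iL})_i$ satisfies $\|t\|_\infty\le4/3$ and $\sigma_{ij}(t_{iL}-t_{i,j-1})\ge\frac23\beta_j$. Hence $a_{ij}(t)\le-\frac25\beta_j^2$, and $f_*\le-\frac{32}5 16^{-L}$. Since $\varphi$ is 1-Lipschitz for the maximum norm, $\varepsilon(\sup_{\mathcal F}f-f_*)\le\frac{8\varepsilon}{3\tau}\le\frac83 16^{-L}$. So $f$ is negative at every $\varepsilon$-solution.

Fix a deterministic method which makes at most $T$ calls. We answer the calls while revealing each row of $\sigma$ from left to right, only when needed. At any moment, the *candidates* are the pieces whose signs have been revealed, together with the envelope of the first unrevealed piece in each unfinished row. All candidates are known functions.

To evaluate $\varphi$ at $y$, select the candidate of largest value, breaking ties by the index $(j,i)$.

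- If it is a piece, it is the oracle's answer. Indeed, an unrevealed piece has no larger value and no earlier index than the candidate envelope of its row.
- If it is an envelope $U_{ij}$, designate a value of $\sigma_{ij}$ for which $a_{ij}(y)=U_{ij}(y)$. Then reveal $\sigma_{ij}$ and select again. Call this a *hit* if the designated value occurs.

After a hit, the new piece is selected and the evaluation ends. Thus each call produces at most one hit. Given the past, each revealed sign is a hit with probability $1/2$.

Now evaluate $f$ at the output in the same way. If the value is negative, then this last evaluation has no hit and leaves no envelope, because envelopes are nonnegative. In that case all $kL$ signs have been revealed with at most $T$ hits. The probability of this event is at most that of seeing at most $T$ heads in $kL$ fair tosses, which is at most $1/2$ when $T<kL/2$.

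For a randomized method, average over its random choices. Some $\sigma$ then has success probability at most $1/2$. □

Every convex body has a $(1,1)$-cube. Therefore $N_{\rm ran}(\mathcal F,\varepsilon)\ge1$ for $\varepsilon\le1/16$.

**Corollary 5.2:** *Let $0<\rho\le n$ and $a\ge1$. Suppose that, for each integer $k\in[\rho,n]$, the body $\mathcal F$ has a $(k',\sqrt{\rho/k})$-cube with $k'\ge k/a$. Then, for $\varepsilon\le1/32$,*

$$N_{\rm ran}(\mathcal F,\varepsilon)\ge\frac ca\,n\ln\Big(1+\frac\rho{n\varepsilon^2}\Big).$$

**Proof:** Put $s=\rho/(256\varepsilon^2)\ge4\rho$. If $s\ge n$, use Proposition 5.1 with the cube given for $k=n$ and with $L=\lfloor\log_{16}\sqrt{\rho/(n\varepsilon^2)}\rfloor\ge1$.

If $s<n$, it suffices to show $N_{\rm ran}\ge s/(4a)$, because $n\ln(1+\rho/(n\varepsilon^2))\le256s$. For $s\ge1$, take $k=\lfloor s\rfloor\ge s/2\ge\rho$ and $L=1$. For $s<1$, use $N_{\rm ran}\ge1$. □

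The next lemma produces a cube from approximate sign patterns.

**Lemma 5.3:** *Let $P\subset\mathbb R^m$ be compact and convex, and let $\tau>0$. Suppose that, for more than half of the vectors $\sigma\in\{-1,1\}^m$, some $y\in P$ satisfies $\sigma_iy_i\ge\tau$ for all but at most $m/100$ indices. Then the projection of $P$ on some set $J$ of at least $m/4$ coordinates contains $[-\tau,\tau]^J$.*

**Proof:** Fix a point $y$ for each such $\sigma$, and group the vectors $\sigma$ by their sets of exceptional indices. Take a largest group and restrict its members to the other coordinates.

If $m<100$, there are no exceptions, and we obtain more than $2^{m-1}\ge\sum_{j\le m/4}\binom mj$ vectors. If $m\ge100$, the entropy bound for binomial sums shows that there are at most $2^{0.081m}$ groups. The number of distinct restrictions is then at least

$$2^{m-1-0.081m-0.01m}>2^{0.82m}\ge\sum_{j\le m/4}\binom mj.$$

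In both cases, Proposition 2.2(c) gives a set $J$ with $|J|\ge m/4$ on which all sign patterns occur without exceptions. Thus $\max_{y\in P}\sum_{i\in J}\eta_iy_i\ge\tau\|\eta\|_1$ for every $\eta\in\mathbb R^J$. This inequality between support functions is the required inclusion. □

### 5.2. Hard problems on the standard cones

**Theorem 5.4:** *In each of the following cases there is a feasible set $\mathcal F\subset\mathbb R^n$ of (SCP), satisfying (A1), such that $N_{\rm ran}(\mathcal F,\varepsilon)\ge c\,R(n,r,\varepsilon)$ for all $\varepsilon\le1/32$:*

(i) *$\mathcal K=\mathbb R^r_+$ and $n\le r/2$;*

(ii) *$\mathcal K$ is a product of $r/2$ second-order cones of dimension $m$, and $n\le(m-1)r/2$;*

(iii) *$\mathcal K$ is the cone of $r\times r$ positive semidefinite matrices, and $n\le r(r-1)/2$. If $n=r(r-1)/2$, one can take the set of correlation matrices.*

*Moreover, for all $n\ge1$ and $\nu\ge1$, some convex body in $\mathbb R^n$ with a $\nu$-self-concordant barrier satisfies $N_{\rm ran}(\mathcal F,\varepsilon)\ge c\,R(n,\nu,\varepsilon)$ for all $\varepsilon\le1/32$.*

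**Proof:** We use repeatedly that $\ln(1+\theta t)\ge\theta\ln(1+t)$ for $0\le\theta\le1$ and $t\ge0$.

Let $J\le n$. Distribute the $n$ coordinates cyclically into $J$ groups, and let $\mathcal F$ be the product of the corresponding Euclidean unit balls. For $J/2\le k\le n$, each group contains at most $\lceil k/J\rceil\le2k/J$ of the first $k$ coordinates. These coordinates therefore give a $(k,\sqrt{J/(2k)})$-cube, and Corollary 5.2 applies with $\rho=J/2$.

The choice $J=n$ proves (i), and $J=\min\{r/2,n\}$ proves (ii). Unused components of $w$ are set equal to those of $e$. The barrier $-\sum_j\ln(1-\|x_{(j)}\|^2)$, where $x_{(j)}$ is the $j$-th group, has parameter $J$. So $J=\min\{\lfloor\nu\rfloor,n\}$ proves the last assertion.

For (iii), let $s$ be the power of two with $r/4<s\le r/2$. Consider the $s\times s$ submatrix in rows $1,\dots,s$ and columns $s+1,\dots,2s$. For $q=1,2,4,\dots,s$, let $I_q$ be the set of positions in its $s/q$ diagonal blocks of size $q\times q$. These sets are nested, and $|I_q|=sq$.

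Order the positions above the main diagonal so that each $I_q$ is an initial segment. Let $w(x)$ be the symmetric matrix with unit diagonal, with $x$ in the first $n$ positions and zeros in the other ones. Then $\mathcal F\subset[-1,1]^n$. A vector supported on $I_q$ is feasible exactly when each of its blocks has operator norm at most one.

Let $k\le n$. If $k\le s$, the first $k$ coordinates give a $(k,1)$-cube. If $k>s$, take the largest admissible $q$ with $sq\le k$. Either $sq>k/2$, or $sq=s^2>r^2/16\ge k/8$. Apply Proposition 2.2(d) and Lemma 5.3 to each of the $s/q$ blocks. This gives a cube of dimension at least $sq/4\ge k/32$, with

$$\tau=\frac1{6\sqrt q}\ge\sqrt{\frac s{36k}}.$$

Hence Corollary 5.2 applies with $\rho=\min\{s,n\}/36$ and $a=32$. □

## 6. Centrally symmetric feasible sets

Suppose now that the feasible set of (SCP) is centrally symmetric. Move its centre to the origin, so that $b\in\operatorname{int}\mathcal K$ by (A1). After applying the automorphism $\mathcal Q_b^{-1/2}$ of $\mathcal K$, we may assume that $b=e$. Writing $\mathcal G=\mathcal G_0$ and $\mathcal M=\mathcal M_0$, we have

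$$\mathcal F=\mathcal F\cap(-\mathcal F)=\{x:\|\mathbb Ax\|_\infty\le1\},\qquad\|\mathbb Ax\|_\infty=\max_{g\in\mathcal G}\langle g,x\rangle.\tag{6}$$

At the origin, the metric of [1] is $\langle e,(\mathbb Ax)^2\rangle$. We replace $e$ by a weight. For $\omega\in\mathcal W$, define $B_\omega$ by

$$\|x\|_{B_\omega}^2=\tfrac12\big\langle\omega+e/r,\,(\mathbb Ax)^2\big\rangle.$$

Then

$$\frac1{2r}\|\mathbb Ax\|_\infty^2\le\|x\|_{B_\omega}^2\le\|\mathbb Ax\|_\infty^2.\tag{7}$$

Since $\mathcal F$ is bounded, $\mathbb A$ is injective and $B_\omega$ is positive definite. Set

$$D=\min_{\omega\in\mathcal W}\ \max_{\Gamma\in\mathcal M}\ \ln\det\big(I+\varepsilon^{-2}B_\omega^{-1}\Gamma\big).$$

**Theorem 6.1:** *Let $\mathcal F$ be a centrally symmetric feasible set of (SCP) satisfying (A1). Put $\Lambda=\ln(16r)$, and let $\varepsilon\le1/(64\Lambda)$. Then*

$$\frac{cD}{\Lambda^2}\le N_{\rm ran}(\mathcal F,\varepsilon)\le N_{\rm det}(\mathcal F,\varepsilon)\le27D+1.\tag{8}$$

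*Moreover, if $\kappa$ is the largest $k$ for which $\mathcal F$ has a $(k,16\varepsilon)$-cube, then*

$$\frac\kappa2\le N_{\rm ran}(\mathcal F,\varepsilon)\le N_{\rm det}(\mathcal F,\varepsilon)\le C\kappa\Lambda\ln(r/\varepsilon).\tag{9}$$

The minimizing weight gives the algorithm, and the maximizing matrix gives the hard functions. We begin with the optimality conditions.

The function $\psi(B,\Gamma)=\ln\det H-\ln\det B$, where $H=B+\varepsilon^{-2}\Gamma$, is concave in $\Gamma$. It is also convex in $B$. Indeed, its second derivative in a symmetric direction $E$ is

$$\operatorname{tr}(B^{-1}EB^{-1}E)-\operatorname{tr}(H^{-1}EH^{-1}E),$$

which is nonnegative because $0\preceq H^{-1}\preceq B^{-1}$. As $\omega\mapsto B_\omega$ is affine, the game has a saddle point $(\omega,\Gamma)$.

Fix this saddle point, and write $B=B_\omega$ and $H=B+\varepsilon^{-2}\Gamma$. Let $\lambda_1,\dots,\lambda_n\ge0$ be the eigenvalues of $\varepsilon^{-2}B^{-1}\Gamma$. Then $D=\sum_i\ln(1+\lambda_i)>0$, and we put

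$$d=\sum_{i=1}^n\frac{\lambda_i}{1+\lambda_i}=\varepsilon^{-2}\operatorname{tr}(H^{-1}\Gamma)>0.$$

Finally, write $\Gamma=\mathbb E\,gg^\top$, where $g$ is a random element of $\mathcal G$ with finite support, and let $p=H^{-1}g/(\varepsilon d)$.

**Lemma 6.2:** *The pair $(g,p)$ has the following properties.*

(i) *$\langle g,p\rangle=\varepsilon$ and $\|\mathbb Ap\|_\infty\le\varepsilon$ almost surely.*

(ii) *If $(g',p')$ is an independent copy, then $\mathbb E\langle g,p'\rangle^2\le\varepsilon^2/d$.*

(iii) *$\mathbb E(\mathbb Ap)^2\preceq(2/d)\,e$.*

**Proof:** (i) Differentiating $\psi(B,\cdot)$ at its maximizer $\Gamma$ in the direction $hh^\top-\Gamma$ gives

$$\langle H^{-1}h,h\rangle\le\operatorname{tr}(H^{-1}\Gamma)=\varepsilon^2d\qquad\forall h\in\mathcal G.$$

The mean of $\langle H^{-1}g,g\rangle$ equals $\varepsilon^2d$, so equality holds almost surely for $h=g$. This proves $\langle g,p\rangle=\varepsilon$. By the Cauchy–Schwarz inequality, $\langle h,p\rangle\le\varepsilon$ for all $h\in\mathcal G$. Now use (6).

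(ii) We have

$$\mathbb E\langle g,p'\rangle^2=\frac{\operatorname{tr}\big((H^{-1}\Gamma)^2\big)}{\varepsilon^2d^2}=\frac{\varepsilon^2}{d^2}\sum_i\Big(\frac{\lambda_i}{1+\lambda_i}\Big)^2\le\frac{\varepsilon^2}d.$$

(iii) The gradient of $\psi(\cdot,\Gamma)$ at $B$ is $-\Sigma$, where $\Sigma=B^{-1}-H^{-1}$. The minimality of $\omega$ gives

$$\operatorname{tr}(\Sigma B_{\omega'})\le\operatorname{tr}(\Sigma B)=d\qquad\forall\omega'\in\mathcal W.$$

In coordinates where $B=I$ and $\Gamma$ is diagonal, the matrices $\Sigma$ and $\varepsilon^{-2}H^{-1}\Gamma H^{-1}$ are diagonal, with entries $\lambda_i/(1+\lambda_i)$ and $\lambda_i/(1+\lambda_i)^2$. Hence $\mathbb E\,pp^\top\preceq\Sigma/d^2$. It follows that

$$\tfrac12\langle\omega',\mathbb E(\mathbb Ap)^2\rangle\le\mathbb E\|p\|_{B_{\omega'}}^2\le\frac{\operatorname{tr}(\Sigma B_{\omega'})}{d^2}\le\frac1d$$

for every $\omega'\in\mathcal W$. The claim follows from (1). □

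**Proposition 6.3:** *Under the assumptions of Theorem 6.1, $d\le C\Lambda\kappa$.*

**Proof:** Put $m=\lfloor d/(8192\Lambda)\rfloor$. We shall prove $\kappa\ge m/4$. Since also $\kappa\ge1$, this gives $d\le8192\Lambda(m+1)\le40960\Lambda\kappa$. We may assume that $m\ge1$.

Take independent copies $(g_j,p_j)$ of $(g,p)$ and independent uniform signs $\sigma_j$, for $j\le m$. Set

$$x_\sigma=32\sum_{j=1}^m\sigma_jp_j.$$

We first show that $x_\sigma$ is usually feasible. Let $t=64\Lambda$, so that $t\varepsilon\le1$. Since $\cosh s\le1+s^2$ for $|s|\le1$, Lemma 6.2(i) and (iii) give

$$\mathbb E\exp(t\sigma_j\mathbb Ap_j)=\mathbb E\cosh(t\mathbb Ap)\preceq e+t^2\,\mathbb E(\mathbb Ap)^2\preceq(1+2t^2/d)\,e.$$

We now remove the summands one at a time, using (2), independence and the self-duality of $\mathcal K$. This yields

$$\mathbb E\operatorname{tr}\exp\Big(t\sum_{j=1}^m\sigma_j\mathbb Ap_j\Big)\le r(1+2t^2/d)^m\le r\exp(\Lambda).$$

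By Markov's inequality and the symmetry of the signs,

$$\mathbb P\big(\|\mathbb Ax_\sigma\|_\infty>1\big)\le2r\exp(\Lambda-t/32)=2r\exp(-\Lambda)=\tfrac18.\tag{10}$$

Next we show that $x_\sigma$ reproduces most of the signs. By Lemma 6.2(i),

$$\sigma_i\langle g_i,x_\sigma\rangle=32(\varepsilon+\zeta_i),\qquad\zeta_i=\sigma_i\sum_{j\ne i}\sigma_j\langle g_i,p_j\rangle.$$

By Lemma 6.2(ii), $\mathbb E\zeta_i^2\le m\varepsilon^2/d$. Therefore

$$\mathbb P\big(\sigma_i\langle g_i,x_\sigma\rangle<16\varepsilon\big)\le\mathbb P(|\zeta_i|>\varepsilon/2)\le\frac{4m}d\le\frac1{2048}.$$

The probability that this happens for more than $m/100$ indices is at most $100/2048<1/8$.

Together with (10), this allows us to fix the pairs $(g_j,p_j)$ so that the following holds for at least three quarters of the vectors $\sigma$: the point $x_\sigma$ lies in $\mathcal F$, and $\sigma_i\langle g_i,x_\sigma\rangle\ge16\varepsilon$ for all but at most $m/100$ indices.

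The map $Gx=(\langle g_i,x\rangle)_{i\le m}$ sends $\mathcal F$ into $[-1,1]^m$, because $g_i\in\mathcal G$ and $\mathcal F=-\mathcal F$. Lemma 5.3, applied to $G(\mathcal F)$, gives $\kappa\ge m/4$. □

**Proof of Theorem 6.1:** By (7), $\|v\|_B\le1$ for all $v\in\mathcal F$. Proposition 4.1 with $Y=0$, $q=1$ and $z=0$ gives $N_{\rm det}\le27D+1$. Proposition 5.1 with $L=1$ gives $N_{\rm ran}\ge\kappa/2$. It remains to bound $D$.

By (6) and (7), $\langle B^{-1}h,h\rangle\le2r$ for $h\in\mathcal G$. Hence $\sum_i\lambda_i\le2r/\varepsilon^2$. For $\theta\ge1$ and $\lambda\ge0$, we have

$$\ln(1+\lambda)-\ln(1+\lambda/\theta)\le\min\{\lambda,\ln\theta\}\le(1+\ln\theta)\frac\lambda{1+\lambda}.$$

Summing over the eigenvalues and using the concavity of the logarithm, we obtain

$$D\le(1+\ln\theta)\,d+n\ln\Big(1+\frac{2r}{\theta n\varepsilon^2}\Big).\tag{11}$$

With $\theta=2r/\varepsilon^2$, the last term is at most one. Proposition 6.3 then gives $D\le C\kappa\Lambda\ln(r/\varepsilon)$, which proves (9).

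With $\theta=2r^2$, inequality (11) and Proposition 6.3 give

$$D\le C\Lambda^2\kappa+n\ln\Big(1+\frac1{rn\varepsilon^2}\Big).\tag{12}$$

Choose coordinates in which $\|\mathbb Ax\|$ is the Euclidean norm of $x$. By (6), $\mathcal F$ lies between the centred balls of radii $1$ and $\sqrt r$. For every $k\le n$, the first $k$ coordinates divided by $\sqrt r$ therefore give a $(k,1/\sqrt{rk})$-cube. Corollary 5.2 with $\rho=1/r$ bounds the last term of (12) by $CN_{\rm ran}$. Since $\kappa\le2N_{\rm ran}$, we conclude that $D\le C\Lambda^2N_{\rm ran}$. This proves (8). □

**Example 6.4:** Let $\varepsilon\le1/(64\Lambda)$.

(i) Take $\mathcal K=\mathbb R^r_+$. The rows of $\mathbb A$ belong to $\mathcal G$, so $B_\omega\in\mathcal M$ for every $\omega$. Hence $D\ge n\ln(1+\varepsilon^{-2})$. Thus every centrally symmetric polytope with $r$ facets requires at least $cn\ln(1/\varepsilon)/\Lambda^2$ calls, which is within a factor $O(\Lambda^2)$ of the complexity of the cube.

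(ii) Let $\mathcal F$ be the product of $[-1,1]^q$ and a Euclidean unit ball of dimension at least $q/\varepsilon^2$, so that $r=2q+2$. The worst-case bound $R(n,r,\varepsilon)$ is of order $q/\varepsilon^2$. Take instead $B=\operatorname{Diag}(I/(2q),I/2)$ and $Y=0$ in Proposition 4.1. Both diagonal blocks of any $\Gamma\in\mathcal M$ have trace at most one, so Fischer's determinant inequality gives

$$\psi(B,\Gamma)\le q\ln(1+2/\varepsilon^2)+2/\varepsilon^2.$$

Thus $O(q\ln(1/\varepsilon)+\varepsilon^{-2})$ calls suffice, however $f$ couples the two groups of variables.

## 7. Concluding remarks

For $\varepsilon\le1/32$, the worst-case oracle complexity of (SCP) in dimension $n$ and rank $r$ is of order $R(n,r,\varepsilon)$ for the cones and dimensions listed in Theorem 5.4. For a centrally symmetric feasible set and $\varepsilon\le1/(64\ln16r)$, one weighted version of the barrier metric is optimal for that set within a factor $O(\ln^216r)$.

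The hard functions are piecewise linear on all of $\mathbb R^n$, and the proof of Proposition 5.1 allows calls at arbitrary points. Hence neither randomization nor evaluation outside the feasible set can improve these upper bounds by more than the stated factors.

Two questions remain. First, Algorithm 1 needs one linear system per iteration once the minimizer of $F$ is known, whereas Algorithm 2 needs barycentres and a preliminary choice of $z$ or $\omega$. These computations use no oracle calls, and we have not bounded their cost. It would be useful to reach the same bounds with quadratic subproblems like those of [1]. Second, we do not know an analogue of Theorem 6.1 for feasible sets without central symmetry.

## References

[1] Alvarez F, López J. Interior proximal bundle algorithm with variable metric for nonsmooth convex symmetric cone programming. Optimization. 2016;65:1757–1779.

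[2] Nemirovski AS, Yudin DB. Problem complexity and method efficiency in optimization. New York: Wiley; 1983.

[3] Nemirovski A. Information-based complexity of convex programming. Lecture notes. Haifa: Technion; 1995.

[4] Levin AYu. On an algorithm for the minimization of convex functions. Soviet Math. Dokl. 1965;6:286–290.

[5] Newman DJ. Location of the maximum on unimodal surfaces. J. ACM. 1965;12:395–398.

[6] Braun G, Guzmán C, Pokutta S. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. IEEE Trans. Inform. Theory. 2017;63:4709–4724.

[7] Srebro N, Sridharan K. On convex optimization, fat shattering and learning. Manuscript; 2012.

[8] Jiang H, Lee YT, Song Z, Wong SC. An improved cutting plane method for convex optimization, convex-concave games and its applications. In: Proceedings of STOC; 2020. arXiv:2004.04250.

[9] Optimal oracle complexity across all dimensions with quadratic work per iteration. Preprint; 2026. arXiv:2612.37288.

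[10] Rodomanov A, Nesterov Yu. Subgradient ellipsoid method for nonsmooth convex problems. 2021. arXiv:2106.13340.

[11] Gladin E. Dimension-adaptive accuracy certificates for convex optimization. Preprint; 2026. arXiv:2610.11448.

[12] Bullins B, Guzmán C, Martínez-Rubio D, Molina M. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. Preprint; 2026. arXiv:2609.20687.

[13] Nesterov Yu. Barrier subgradient method. Math. Program. 2011;127:31–56.

[14] Abernethy J, Hazan E, Rakhlin A. Competing in the dark: an efficient algorithm for bandit linear optimization. In: Proceedings of COLT; 2008.

[15] Cesa-Bianchi N, Conconi A, Gentile C. A second-order perceptron algorithm. SIAM J. Comput. 2005;34:640–668.

[16] Klartag B, Milman E. On volume distribution in 2-convex bodies. Israel J. Math. 2008;164:221–249.

[17] Elton J. Sign-embeddings of $\ell_1^n$. Trans. Amer. Math. Soc. 1983;279:113–124.

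[18] Kiefer J, Wolfowitz J. The equivalence of two extremum problems. Canad. J. Math. 1960;12:363–366.

[19] Lewis DR. Finite dimensional subspaces of $L_p$. Studia Math. 1978;63:207–212.

[20] Ahlswede R, Winter A. Strong converse for identification via quantum channels. IEEE Trans. Inform. Theory. 2002;48:569–579.

[21] Faraut J, Korányi A. Analysis on symmetric cones. Oxford: Clarendon Press; 1994.

[22] Tao J, Wang GQ, Kong L. The Araki–Lieb–Thirring inequality and the Golden–Thompson inequality in Euclidean Jordan algebras. Linear Multilinear Algebra. 2022;70:4228–4243.

[23] Nesterov Yu. Lectures on convex optimization. 2nd ed. Cham: Springer; 2018.

[24] Lovász L, Vempala S. The geometry of logconcave functions and sampling algorithms. Random Structures Algorithms. 2007;30:307–358.

[25] Šidák Z. Rectangular confidence regions for the means of multivariate normal distributions. J. Amer. Statist. Assoc. 1967;62:626–633.

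[26] Vershynin R. High-dimensional probability. Cambridge: Cambridge University Press; 2018.
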